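# Linear Convergence with Biased Samples and Near-Optimal Access of Full Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $L$-smooth and $\lambda$-strongly convex objective with condition number $\kappa=L/\lambda$, unbiased samples reduce the number of full gradients from $O(\sqrt\kappa\log 1/\epsilon)$ to $O(\log 1/\epsilon)$. We determine how much of this saving remains when the samples are biased. Suppose the sampled functions are i.i.d. and $L$-smooth, a known constant fraction of them is genuine, and the rest follow an arbitrary unknown distribution. Up to factors polylogarithmic in $\kappa$ and $1/\epsilon$, the optimal dimension-free number of full gradients is $\kappa^{1/3}$ if all sampled functions are convex, and $\kappa^{2/5}$ if they need not be. Existing guarantees based on Hessian similarity give $\sqrt\kappa$. More generally, we obtain nearly matching bounds in terms of the relative entropy between the true and the sampling distributions, when their density ratio is bounded. The upper bounds are attained with polynomially many samples by Reweighted Mixed Gradient Descent (RMGD), which learns sample weights from its own failed epochs. The lower bounds hold in high dimension for all randomized algorithms, even with unlimited samples.

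## 1 Introduction

Many large problems in machine learning take the form

$$\min_{w\in\mathcal W}F(w),$$

where $\mathcal W$ is convex and $F$ is a smooth and strongly convex average of losses. A full gradient of $F$ is expensive, since it may require a pass over the data or a round of communication. A method that sees only full gradients needs $\Theta(\sqrt\kappa\log\frac1\epsilon)$ of them in high dimension [17, 18].

Zhang, Mahdavi and Jin [25] showed that a second, cheap oracle removes the dependence on $\kappa$. Given random smooth functions $f$ with $\mathrm E[f]=F$, their Epoch Mixed Gradient Descent (EMGD) needs only $O(\log\frac1\epsilon)$ full gradients.

Cheap data, however, often come from the wrong distribution. They may be public rather than private, simulated rather than real, or mixed with irrelevant and corrupted records. This raises a basic question about the two-oracle model: *how much must the cheap oracle know about $F$ in order to save full gradients?*

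The existing theory treats the mean of the samples as a proxy for $F$ and requires the two Hessians to be close. If half of the samples are irrelevant, the Hessians can differ by $\Omega(L)$, and the guarantee returns to $\sqrt\kappa$. We show that such samples still give a polynomial saving, and we find its exponent (Table 1). The exponent is the same whether 99% or 1% of the samples are genuine.

**Table 1:** Dimension-free number of full gradients, given polynomially many i.i.d. $L$-smooth samples. Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $\kappa$, $1/\epsilon$ and the inverse failure probability.

| Samples | All samples convex | General samples |
|---|---|---|
| None [17, 18] | $\tilde\Theta(\sqrt\kappa)$ | $\tilde\Theta(\sqrt\kappa)$ |
| Unbiased [25] | $O(\log\frac1\epsilon)$ | $O(\log\frac1\epsilon)$ |
| Constant fraction genuine, by similarity [14] | $\tilde O(\sqrt\kappa)$ | $\tilde O(\sqrt\kappa)$ |
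| Constant fraction genuine, **this paper** | $\tilde\Theta(\kappa^{1/3})$ | $\tilde\Theta(\kappa^{2/5})$ |

Our algorithm, Reweighted Mixed Gradient Descent (RMGD), spends one full gradient per epoch. That gradient either certifies progress or exposes a direction in which the weighted samples misrepresent $F$. In the second case we correct the weights, which consumes part of the relative entropy between the true and the sampling distributions. Failed epochs are therefore limited in number. Our lower bound shows that this exchange between entropy and full gradients is optimal up to logarithmic factors.

## 2 Related Work

We begin with unbiased samples. EMGD [25] and SVRG [12] introduced the mixed gradient, which was later accelerated [1, 5, 15]. Jin et al. [11] improve the trade-off between full gradients and samples by reusing the samples. These results require knowing how to form an unbiased estimate of $F$.

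Biased surrogates are studied in distributed optimization [8, 20] and in optimization with a proxy loss [23]. If the difference between $F$ and a convex surrogate is $\nu$-smooth, then $O((1+\sqrt{\nu/\lambda})\log\frac1\epsilon)$ full gradients suffice [14], and this dependence on $\nu$ is optimal in the model of [2]. These methods keep the surrogate fixed. We obtain a better rate by changing it as full gradients arrive.

Combining trusted and untrusted information is an established idea [4], as is reweighting examples with trusted gradients [19]. For *quadratic* objectives with convex components, preconditioners can be recovered from a known dictionary of matrices [9]. That approach relies on the Hessian being constant. We are not aware of an earlier $o(\sqrt\kappa)$ guarantee for general smooth losses when a constant fraction of the samples is arbitrary.

Several of our tools have precedents.

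- The weight update and its entropy potential follow private multiplicative weights [7], especially Ullman's gradient-based updates for convex losses [22].
- The pattern "make progress or improve the model" appears in [3, 13]. The closest instance is the accelerated quasi-Newton method of Jiang and Mokhtari [10]. It learns a Hessian matrix and has error $\tilde O(\sqrt d/k^{2.5})$ after $k$ steps when the Hessian is Lipschitz. Our exponent $2/5$ comes from a similar balance, with entropy in place of dimension and no Hessian continuity.
- The outer loop is an inexact accelerated proximal point method [5, 15, 16].
- The lower bound uses thresholded chains [24] and local smoothing [6]. Its new ingredient is a way to hide the chain in a tree at a small cost in relative entropy.

## 3 Reweighted Mixed Gradient Descent

### 3.1 Preliminaries

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with $0\in\mathcal W$. The function $F:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex and $L$-smooth, that is, $\nabla F$ is $L$-Lipschitz. Its minimizer over $\mathcal W$ is $w^*$. We are given $\Gamma\ge F(0)-F(w^*)$, and we seek an $\epsilon$-optimal point, meaning $w\in\mathcal W$ with $F(w)-F(w^*)\le\epsilon$. We write

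$$\ell=\ln(\Gamma/\epsilon)$$

and assume $\ell\ge1$. Two oracles are available.

1. The gradient oracle $\mathcal O_g$ returns $\nabla F(w)$ at a given $w\in\mathcal W$.
2. The function oracle $\mathcal O_f$ returns an independent draw from an unknown distribution $Q$ over $L$-smooth functions on $\mathbb R^d$.

We set $p=1$ if the sampled functions are guaranteed to be convex, and $p=2$ otherwise. The following condition replaces unbiasedness.

**Assumption 1.** There is an unknown distribution $P$, with density $\omega^*=dP/dQ$, such that $\omega^*\le B$, $\mathrm{KL}(P\|Q)\le\rho$, and

$$\big\|\nabla F(w)-\nabla F(w')-\mathrm E_P[\nabla f(w)-\nabla f(w')]\big\|\le\nu\|w-w'\|,\quad\forall w,w'\in\mathcal W.\tag{1}$$

The main case is $F=\mathrm E_P[f]$, where $\nu=0$. The parameter $\nu$ allows for a mismatch that no reweighting removes. One may always take $\rho=\ln B$. The setting of [25] is $B=1$ and $\rho=\nu=0$. *Contamination at rate $\beta$* means that $F=\mathrm E_P[f]$ and $Q=(1-\beta)P+\beta Q'$ for some distribution $Q'$. This corresponds to $B=1/(1-\beta)$.

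We denote by $\mathcal B(w;\Delta)$ the closed Euclidean ball of radius $\Delta$ around $w$. For a closed convex set $\mathcal D$, let $\Pi_{\mathcal D}$ be the projection onto it, and let $\mathcal N_{\mathcal D}(w)=\{n:\langle n,w'-w\rangle\le0\ \forall w'\in\mathcal D\}$ be its normal cone at $w$.

### 3.2 The Algorithm

RMGD has a parameter $K\in[1,\sqrt\kappa]$ and a confidence parameter $\delta\in(0,1)$. Define

$$\mu=\lambda K^2,\qquad \alpha=\sqrt{\frac{\lambda}{\lambda+\mu}},\qquad \epsilon_j=2\Gamma\Big(1-\frac\alpha2\Big)^j,\qquad J=\Big\lceil\frac2\alpha\ln\frac{2\Gamma}{\epsilon}\Big\rceil,\qquad N=\Big\lceil10^5\Big(\frac L\mu\Big)^p\Big\rceil .$$

Let $\eta=1/2$ if $p=1$, and $\eta=\mu/(64L)$ if $p=2$. The $i$-th *batch* of the run consists of $\lceil10^6B(L/\mu)^2\ln(4i^2/\delta)\rceil$ fresh calls to $\mathcal O_f$, and $\widehat{\mathrm E}$ denotes the average over a batch. We have not optimized the constants.

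The algorithm approximately minimizes a sequence of functions

$$\Phi(w)=F(w)+\frac\mu2\|w-y\|^2 .$$

It maintains an anchor $\bar w$ whose full gradient is known, a vector $\bar n\in\mathcal N_{\mathcal W}(\bar w)$, and a weight function $\omega(f)\in(0,B]$. We call $\|\nabla\Phi(\bar w)+\bar n\|$ the *residual*. The weights are kept when $y$ changes.

---

**Algorithm 1** Reweighted Mixed Gradient Descent (RMGD)

1. Set $\bar w=x_0=z_0=\Pi_{\mathcal W}(-\nabla F(0)/L)$, $\bar n=-Lx_0-\nabla F(0)$ and $\omega\equiv1$. Obtain $\nabla F(x_0)$.
2. For $j=0,\dots,J-1$:
   - Set $y=(x_j+\alpha z_j)/(1+\alpha)$.
   - While the residual exceeds $\sqrt{\alpha\mu\epsilon_j}$, run Algorithm 2.
   - Set $x_{j+1}=\bar w$, $s_{j+1}=\nabla F(\bar w)+\bar n$ and $z_{j+1}=(1-\alpha)z_j+\alpha x_{j+1}-\frac\alpha\lambda s_{j+1}$.
3. Return $x_J$.

---

**Algorithm 2** One epoch

1. Let $R$ be the residual. Set $\Delta=2R/\mu$, $\mathcal D=\mathcal W\cap\mathcal B(\bar w;\Delta)$ and $w_1=\bar w$.
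2. For $t=1,\dots,N$, draw a batch and compute
$$g_t=\nabla\Phi(\bar w)+\mu(w_t-\bar w)+\widehat{\mathrm E}\big[\omega(f)(\nabla f(w_t)-\nabla f(\bar w))\big],$$
$$w_{t+1}=\Pi_{\mathcal D}\Big(w_t-\frac{g_t}{5L}\Big),\qquad G_t=5L(w_t-w_{t+1}).$$
Leave the loop if $\|G_t\|\le R/18$.
3. For the last $t$, set $\hat w=w_{t+1}$ and $\hat n=G_t-g_t$. Call $\mathcal O_g$ to obtain $v=\nabla\Phi(\hat w)+\hat n$.
4. If $\|v\|\le R/2$, **accept**: set $(\bar w,\bar n)=(\hat w,\hat n)$.
5. Otherwise **reject**: set
$$h(f)=\frac{\langle v,\nabla f(\hat w)-\nabla f(\bar w)\rangle}{\|v\|L\Delta},\qquad\omega\leftarrow\min\{B,\ \omega e^{\eta h}\}.$$
Then draw a batch, and replace $\omega$ by $\omega/2$ if $\widehat{\mathrm E}[\omega]>3$.

---

The function $\omega$ is stored as the list of past updates. Evaluating it on a new sample takes two gradients of that sample for each rejected epoch.

### 3.3 The Convergence Rate

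**Theorem 1.** *Let $1\le K\le\sqrt\kappa$. Whenever RMGD terminates, its output is $\epsilon$-optimal. If Assumption 1 holds and $\lambda K^2\ge16\nu$, then with probability at least $1-\delta$ it terminates after at most*

$$m=O\Big(K\ell\ln(2K)+\ln\kappa+\rho\,(\kappa/K^2)^p\Big)$$

*calls to $\mathcal O_g$ and $O\big(Bm(\kappa/K^2)^{p+2}\ln(2m\kappa/\delta)\big)$ calls to $\mathcal O_f$.*

Balancing the terms leads to the quantity

$$K_*=\min\left\{\sqrt\kappa,\ \max\Big\{1,\ \sqrt{\nu/\lambda},\ \big(\rho\kappa^p/\ell\big)^{\frac1{2p+1}}\Big\}\right\}.$$

**Corollary 1.** *Under Assumption 1, an $\epsilon$-optimal point can be found with probability at least $1-\delta$ using $O(K_*\ell\ln(2K_*)+\ln\kappa)$ full gradients.*

*Proof.* If $4K_*\le\sqrt\kappa$, apply Theorem 1 with $K=4K_*$, and use $\rho\kappa^p\le K_*^{2p+1}\ell$. Otherwise accelerated gradient descent [18] needs $O(\sqrt\kappa\,\ell)=O(K_*\ell)$ full gradients. ∎

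The next theorem shows that $K_*\ell$ is the right order.

**Theorem 2.** *Let $\ell\ge16$, $K_*\ge40$ and $B\ge e^\rho$. If $p=2$, assume also $B\ge1+\sqrt\rho$. There are a dimension $d=2^{O(K_*\ell)}$, a distribution $Q$, and a finite family of objectives on $\mathcal W=\mathbb R^d$, each satisfying the conditions of Section 3.1, with the following property. Suppose a randomized algorithm, on every member of the family, returns an $\epsilon$-optimal point within $m$ calls to $\mathcal O_g$ with probability at least $1/2$. Then*

$$m=\Omega\big(K_*\ell/\ln K_*\big).$$

*This holds even if the algorithm knows $Q$ and $\mathcal O_g$ also returns function values.*

### 3.4 Comparisons

When $\ell\ge\ln\kappa$ and Theorem 2 applies, our upper and lower bounds differ by a factor $O(\ln^2K_*)$. We list the main consequences.

1. **Contamination.** For any fixed rate $\beta\in(0,1)$, Corollary 1 with $\rho=\ln B$ and Theorem 2 with a small constant $\rho$ give the last row of Table 1. For convex samples and $\ell/\kappa\lesssim\beta\le1/2$, the complexity is $(\beta\kappa)^{1/3}\ell^{2/3}$ up to powers of $\ln\kappa$. Hessian similarity [14] gives $\sqrt{\beta\kappa}\,\ell$.

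2. **The limit of condition number independence.** Let $\nu=0$, $\ell\ge\ln\kappa$ and $\kappa\to\infty$, with $B$ as in Theorem 2. The $O(\ell)$ bound of [25] is achievable if and only if $\rho=O(\ell/\kappa^p)$.

3. **Unknown mixtures.** Suppose $F$ is a strongly convex, unknown mixture of $n\ge2$ known convex $L$-smooth functions. Taking $Q$ uniform gives $B=n$ and $\rho=\ln n$, so $\tilde O((\kappa\ln n)^{1/3})$ gradients of $F$ suffice.

4. **Cost of the samples.** At a fixed contamination rate, RMGD draws $\tilde O(\kappa^{4/3})$ samples for $p=1$ and $\tilde O(\kappa^{6/5})$ for $p=2$. Including the evaluation of the weights, it computes $\tilde O(\kappa^{5/3})$ and $\tilde O(\kappa^{8/5})$ stochastic gradients, respectively. For comparison, EMGD computes $\tilde O(\kappa^2)$ unbiased ones. RMGD stores $O(m)$ vectors, whereas EMGD stores $O(1)$.

5. **Unknown $\rho$ and $\nu$.** Let $\ell\ge\ln\kappa$. Run RMGD with $K=1,2,4,\dots$, and abort a run when it has more than $1024K\ell$ rejections. Switch to accelerated gradient descent once $K>\sqrt\kappa$. By Lemma 2 below, each run costs $O(K\ell\ln(2K))$ full gradients. By Lemma 4, a run with $K\ge4K_*$ finishes with probability at least $1-\delta$. Thus Corollary 1 needs no knowledge of $\rho$ or $\nu$, at the price of $\tilde O(B\kappa^{p+2})$ samples.

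## 4 The Analysis

We use the following Bernstein inequality for vectors [21, Lemma 2].

**Lemma 1.** *Let $X_1,\dots,X_b$ be i.i.d. vectors in a Hilbert space, with $\|X_1\|\le c$ and $\mathrm E\|X_1\|^2\le\sigma^2$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$,*

$$\Big\|\frac1b\sum_{i=1}^bX_i-\mathrm EX_1\Big\|\le\frac{2c\ln(2/\delta')}b+\sqrt{\frac{2\sigma^2\ln(2/\delta')}b}.$$

### 4.1 The Main Idea

We count accepted and rejected epochs separately. Acceleration limits the accepted epochs to about $K\ell$.

A rejected epoch produces a test function $h$ with values in $[-1,1]$ whose means under $\omega^*$ and $\omega$ differ by $\Omega(\mu/L)$. The update lowers the relative entropy by the square of this difference, divided by the second moment of $h$. The second moment is $O(1)$ in general and $O(\mu/L)$ for convex samples. So the whole run has $O(\rho(L/\mu)^p)$ rejections.

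For the lower bound, we hide a chain of length $H\approx K\ell$ along an unknown path of a binary tree. A full gradient reveals only $O(\ln K)$ bits of the path on average. An entropy budget $\rho\le H$ lets $P$ give each link a curvature of order $L(\rho/H)^{1/p}$, and the chain needs curvature $\lambda K^2$. Equating the two gives $K^{2p+1}\ell\approx\rho\kappa^p$, the same balance as in the upper bound.

### 4.2 The Details: Proof of Theorem 1

**Lemma 2.** *Whatever the samples are, RMGD maintains $\bar n\in\mathcal N_{\mathcal W}(\bar w)$ and has $O(K\ell\ln(2K)+\ln\kappa)$ accepted epochs. If it terminates, its output is $\epsilon$-optimal.*

*Proof.* The inclusion holds initially, by the optimality condition of the projection. For the same reason, each epoch has $\hat n\in\mathcal N_{\mathcal D}(\hat w)$. Since $\bar w\in\mathcal D$ and $\hat w\in\mathcal W$,

$$\langle\hat n-\bar n,\hat w-\bar w\rangle\ge0.\tag{2}$$

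In an accepted epoch, (2) and the strong convexity of $\Phi$ give

$$\mu\|\hat w-\bar w\|^2\le\langle v-\nabla\Phi(\bar w)-\bar n,\hat w-\bar w\rangle\le\tfrac32R\|\hat w-\bar w\|.$$

So $\|\hat w-\bar w\|<\Delta$. The ball constraint is inactive, and hence $\hat n\in\mathcal N_{\mathcal W}(\hat w)$.

Define $V_j=F(x_j)-F(w^*)+\frac\lambda2\|z_j-w^*\|^2$. We claim that $V_j\le\epsilon_j$. The initial projected gradient step satisfies $F(x_0)\le F(0)-\frac L2\|x_0\|^2$. Therefore $V_0\le2\Gamma=\epsilon_0$ and $\|x_0\|^2\le2\Gamma/L$.

Write $x=x_{j+1}$ and $s=s_{j+1}$. Expanding the update of $z$ and using the convexity of the squared norm,

$$\begin{aligned}\frac\lambda2\|z_{j+1}-w^*\|^2\le{}&\frac{(1-\alpha)\lambda}2\|z_j-w^*\|^2+\frac{\alpha\lambda}2\|x-w^*\|^2\\&-\alpha\langle s,x-w^*\rangle-\alpha(1-\alpha)\langle s,z_j-x\rangle+\frac{\alpha^2}{2\lambda}\|s\|^2.\end{aligned}$$

Because $s\in\nabla F(x)+\mathcal N_{\mathcal W}(x)$, we have

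$$\langle s,x-w^*\rangle\ge F(x)-F(w^*)+\frac\lambda2\|x-w^*\|^2,\qquad F(x)\le F(x_j)+\langle s,x-x_j\rangle.$$

Combining these three inequalities with the definition of $y$,

$$V_{j+1}\le(1-\alpha)V_j+(1-\alpha^2)\langle s,x-y\rangle+\frac{\alpha^2}{2\lambda}\|s\|^2.$$

Since $(1-\alpha^2)/\mu=\alpha^2/\lambda\le1/\mu$, completing the square bounds the last two terms by $\|s+\mu(x-y)\|^2/(2\mu)$. The stopping rule makes this at most $\alpha\epsilon_j/2$. The claim follows, and $\epsilon_J\le\epsilon$.

It remains to count accepted epochs. Each one at least halves the residual, and a rejected epoch leaves it unchanged. For $j=0$, the residual starts at $\|\nabla F(x_0)-\nabla F(0)-Lx_0\|\le2L\|x_0\|\le2\sqrt{L\epsilon_0}$. So $O(\ln(2\kappa))$ accepted epochs suffice.

For $j\ge1$, the points $x_j,z_j$ lie within $\sqrt{2\epsilon_j/\lambda}$ of $w^*$, and $z_{j-1}$ lies within $\sqrt{2\epsilon_{j-1}/\lambda}$. Using $\lambda\le\mu$ and $\epsilon_{j-1}\le2\epsilon_j$,

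$$\|s_j\|=\frac\lambda\alpha\|(1-\alpha)z_{j-1}+\alpha x_j-z_j\|\le6\sqrt{\mu\epsilon_j},\qquad\mu\|x_j-y\|\le\mu\alpha\|x_j-z_j\|\le3\sqrt{\mu\epsilon_j}.$$

The initial residual is thus at most $9\sqrt{\mu\epsilon_j}$, and $\lceil\log_2(9/\sqrt\alpha)\rceil=O(\ln(2K))$ accepted epochs suffice. Finally, $J=O(K\ell)$. ∎

Next we control the sampling error. Each batch averages either $X=\omega(f)(\nabla f(w_t)-\nabla f(\bar w))/(L\Delta)$ or $X=\omega(f)$. Call the batch *accurate* if $\|\widehat{\mathrm E}X-\mathrm E_QX\|\le\mu/(144L)$.

If $\mathrm E_Q\omega\le8$, then $\|X\|\le B$ and $\mathrm E_Q\|X\|^2\le8B$. Apply Lemma 1 to the $i$-th batch, conditionally on the past, with $\delta'=\delta/(2i^2)$. The error is at most $(2\cdot10^{-6}+4\cdot10^{-3})\mu/L<\mu/(144L)$. So with probability at least $1-\delta$, every batch drawn while $\mathrm E_Q\omega\le8$ is accurate. We work on this event.

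For the current epoch, define the model

$$M(w)=\langle\nabla\Phi(\bar w),w-\bar w\rangle+\frac\mu2\|w-\bar w\|^2+\mathrm E_Q\Big[\omega(f)\big(f(w)-f(\bar w)-\langle\nabla f(\bar w),w-\bar w\rangle\big)\Big].$$

**Lemma 3.** *If $\mathrm E_Q\omega\le4$ at the start of an epoch, then $\|\nabla M(\hat w)+\hat n\|\le R/8$.*

*Proof.* The function $M$ is $5L$-smooth, and accuracy gives $\|g_t-\nabla M(w_t)\|\le R/72$. The projection gives $\langle g_t,G_t\rangle\ge\|G_t\|^2$. Hence, if $\|G_t\|>R/18$,

$$M(w_t)-M(w_{t+1})\ge\frac1{5L}\Big(\frac{\|G_t\|^2}2-\frac{R\|G_t\|}{72}\Big)\ge\frac{\|G_t\|^2}{20L}>\frac{R^2}{6480L}.$$

On $\mathcal D$ we have $\langle\nabla\Phi(\bar w),w-\bar w\rangle\ge-R\|w-\bar w\|$, so the first two terms of $M$ sum to at least $-R^2/(2\mu)$. The last term is nonnegative if $p=1$, and at least $-2L\Delta^2$ if $p=2$. In both cases $M\ge-9(L/\mu)^pR^2/L$ on $\mathcal D$.

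Since $M(w_1)=0$, the loop reaches $\|G_t\|\le R/18$ within $N$ steps. At that step,

$$\|\nabla M(\hat w)+\hat n\|\le\|\nabla M(\hat w)-\nabla M(w_t)\|+\|\nabla M(w_t)-g_t\|+\|G_t\|\le\frac R{18}+\frac R{72}+\frac R{18}=\frac R8.\qquad∎$$

**Lemma 4.** *Under Assumption 1 with $\mu\ge16\nu$, every epoch starts with $\mathrm E_Q\omega\le4$, and at most $1024\rho(L/\mu)^p$ epochs are rejected.*

*Proof.* Consider the potential

$$\Psi(\omega)=\mathrm E_Q\Big[\omega^*\ln\frac{\omega^*}\omega-\omega^*+\omega\Big].$$

Its integrand is nonnegative, and $\Psi(1)=\mathrm{KL}(P\|Q)\le\rho$. Accepted epochs do not change $\omega$. Consider a rejected epoch that starts with $\mathrm E_Q\omega\le4$.

By Lemma 3 and $\|v\|>R/2$, the vector

$$\nabla\Phi(\hat w)-\nabla M(\hat w)=\nabla F(\hat w)-\nabla F(\bar w)-\mathrm E_Q\big[\omega(\nabla f(\hat w)-\nabla f(\bar w))\big]$$

has inner product at least $3R/8$ with $v/\|v\|$. Using (1) and $\nu\Delta\le R/8$,

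$$\mathrm E_Q[(\omega^*-\omega)h]\ge\frac{R/4}{L\Delta}=\frac\mu{8L}.$$

We have $|h|\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$. Therefore

$$\Psi(\omega)-\Psi(\omega e^{\eta h})\ge\frac{\eta\mu}{8L}-\eta^2\,\mathrm E_Q[\omega h^2].\tag{3}$$

If $p=2$, we use $\mathrm E_Q[\omega h^2]\le4$, and the right side of (3) is at least $\mu^2/(1024L^2)$.

If $p=1$, each sample satisfies $\|\nabla f(\hat w)-\nabla f(\bar w)\|^2\le L\langle\nabla f(\hat w)-\nabla f(\bar w),\hat w-\bar w\rangle$ [18, Theorem 2.1.5]. With $r=\|\hat w-\bar w\|$, Lemma 3 and (2) give

$$\begin{aligned}L\Delta^2\,\mathrm E_Q[\omega h^2]&\le\langle\nabla M(\hat w)-\nabla\Phi(\bar w),\hat w-\bar w\rangle-\mu r^2\\&\le\big\langle(\nabla M(\hat w)+\hat n)-(\nabla\Phi(\bar w)+\bar n),\hat w-\bar w\big\rangle-\mu r^2\\&\le\frac98Rr-\mu r^2\le\frac{R^2}{3\mu}.\end{aligned}$$

So $\mathrm E_Q[\omega h^2]\le\mu/(12L)$, and the right side of (3) is at least $\mu/(24L)$.

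Truncation at $B$ cannot increase $\Psi$, because $\omega^*\le B$ and the integrand is increasing in $\omega$ for $\omega\ge\omega^*$. After truncation, $\mathrm E_Q\omega\le4e^{1/2}<8$, so the last batch estimates this mean with error below $1$. If no halving occurs, the mean is at most $4$. If halving occurs, the mean was in $(2,8)$. It then drops below $4$, and $\Psi$ changes by $\ln2-\frac12\mathrm E_Q\omega<0$.

Thus the bound on the mean is preserved, and each rejection lowers $\Psi$ by at least $(\mu/L)^p/1024$. ∎

Each epoch uses one full gradient and at most $N+1$ batches. Theorem 1 now follows from Lemmas 2 and 4. ∎

### 4.3 The Details: Proof of Theorem 2

Set $K=\lfloor K_*/20\rfloor\ge2$ and $H=\lfloor K\ell/4\rfloor\ge4K$. Replacing every function $f$ by $t^2f(\cdot/t)$ preserves $L,\lambda,\nu,\rho$ and $B$. So we may assume $\Gamma=\lambda K$.

**The objectives.** Index the coordinates by the binary strings $u$ of length at most $H$, with basis vectors $e_u$. The *level* of $u$ is its length, and its children are $u0$ and $u1$. Let $w^{[i]}$ be the restriction of $w$ to levels $i-1$ and $i$. Define

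$$a_i=\Big(1-\frac1K\Big)^i,\qquad S_i=\sum_{j=i}^Ha_j,\qquad\tau_i=\frac{a_{i-1}}{2K},\qquad c_i=\frac{S_i}{12K^2},\qquad A=12\lambda K^2.$$

Since $S_i\le Ka_i$, we have $c_i\le\tau_i/6$.

For $1\le i\le H$, a *routing* at level $i$ is a map $\sigma:\{0,1\}^{i-1}\to\{0,1\}$. It selects the child $u\sigma(u)$ of each node $u$ at level $i-1$. Let

$$\varphi_{i,\sigma}(w)=\max\Big\{0,\ \ \max_{|u|=i-1}\big(w_u-w_{u\sigma(u)}-\tau_i\big),\ \ 2\|w^{[i]}\|-3a_{i-1}\Big\},$$

$$\psi_{i,\sigma}(w)=\min_y\Big\{c_i\varphi_{i,\sigma}(y)+\frac12\|y-w\|^2\Big\}.\tag{4}$$

The Moreau envelope $\psi_{i,\sigma}$ is convex, nonnegative and $1$-smooth. It vanishes at $0$ and depends only on $w^{[i]}$. Its gradient is $w-y$, where $y$ is the minimizer in (4). Because $\varphi_{i,\sigma}$ is $2$-Lipschitz,

$$\|y-w\|\le2c_i\le\tau_i/3.\tag{5}$$

Envelopes whose indices $i$ are distinct and of equal parity use disjoint coordinates. Hence, for any real coefficients $b_i$,

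$$\sum_ib_i\psi_{i,\sigma_i}\ \text{ is }\ \big(2\max_i|b_i|\big)\text{-smooth}.\tag{6}$$

Let $\sigma_1,\dots,\sigma_H$ be independent uniform routings. For a path $\pi\in\{0,1\}^H$, write $\pi_i$ for its $i$-th bit and $\pi^i$ for its prefix of length $i$. Put $Z_i=2$ if $\sigma_i(\pi^{i-1})=\pi_i$, and $Z_i=0$ otherwise. Define

$$f_0(w)=\frac\lambda2\|w\|^2-\lambda S_0w_\emptyset,\qquad F_\pi=f_0+A\sum_{i=1}^H\mathrm E[Z_i\psi_{i,\sigma_i}].$$

The $i$-th expectation is the average of $\psi_{i,\sigma}$ over the routings that follow $\pi$. By (6), $F_\pi-f_0$ is $24\lambda K^2$-smooth, and it is convex. As $K\le\sqrt\kappa/20$, the function $F_\pi$ is $L$-smooth and $\lambda$-strongly convex.

**Lemma 5.** *The minimizer of $F_\pi$ is $w^\pi=\sum_{i=0}^Ha_ie_{\pi^i}$, and $F_\pi(0)-F_\pi(w^\pi)\le\Gamma$. A given point is $\epsilon$-optimal for at most $K2^K$ paths.*

*Proof.* Let $\sigma$ follow $\pi$ at level $i$. Put $d_i=e_{\pi^{i-1}}-e_{\pi^i}$ and $y=w^\pi-c_id_i$. In $\varphi_{i,\sigma}(y)$, the term of $u=\pi^{i-1}$ equals $\tau_i-2c_i>0$. The terms of the other nodes equal $-\tau_i$, and the norm term is at most $(2\sqrt2-3)a_{i-1}<0$. So $\nabla\varphi_{i,\sigma}(y)=d_i$, the point $y$ solves (4) at $w^\pi$, and $\nabla\psi_{i,\sigma}(w^\pi)=c_id_i$. Since $Ac_i=\lambda S_i$,

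$$\nabla F_\pi(w^\pi)=\lambda\Big(w^\pi-S_0e_\emptyset+\sum_{i=1}^HS_id_i\Big)=0.$$

Also, $F_\pi(0)=0$ and $F_\pi(w^\pi)\ge-\lambda S_0\ge-\lambda K$.

We have $a_H^2\ge16^{-H/K}\ge2^{-\ell}>4e^{-\ell}$. An $\epsilon$-optimal point $w$ therefore satisfies

$$\|w-w^\pi\|^2\le2\epsilon/\lambda=2Ke^{-\ell}<Ka_H^2/2.$$

On one of the last $K$ levels, say level $i$, the squared error is below $a_i^2/2$. Then $\pi^i$ indexes the unique largest coordinate of $w$ on that level. Given $w$, this leaves $K$ choices of $i$ and at most $2^K$ completions of each prefix. ∎

**What a query reveals.** For a node $u$ at level $i-1$, say that $w$ *probes* $u$ if $\|w^{[i]}\|\le6a_{i-1}$ and $w_u-w_{ub}\ge\tau_i/2$ for some $b\in\{0,1\}$. A probed node has $w_u^2+w_{ub}^2\ge\tau_i^2/8$. So $w$ probes at most $1152K^2$ nodes on each level.

**Lemma 6.** *If $w$ does not probe $\pi^{i-1}$, then $\mathrm E[Z_i\psi_{i,\sigma_i}]$ and $\mathrm E[\psi_{i,\sigma_i}]$ have the same value and gradient at $w$.*

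*Proof.* Let $u=\pi^{i-1}$ and $\|y-w\|\le\tau_i/3$. There are two cases.

- If $\|w^{[i]}\|>6a_{i-1}$, then $\|y^{[i]}\|>5.5a_{i-1}$. The norm term of $\varphi_{i,\sigma}(y)$ exceeds $\sqrt2\|y^{[i]}\|$, so it dominates every node term.
- Otherwise, for both values of $b$, we have $y_u-y_{ub}-\tau_i<(\frac12+\frac{\sqrt2}3-1)\tau_i<0$.

In either case $\varphi_{i,\sigma}(y)$ does not depend on $\sigma(u)$. By (5), neither do $\psi_{i,\sigma}(w)$ and $\nabla\psi_{i,\sigma}(w)$. Since $Z_i$ depends only on $\sigma_i(u)$ and has mean $1$, the claim follows. ∎

**Lemma 7.** *An algorithm with no side information about $\pi$ needs $m\ge H/(9\ln(144K))$ queries to succeed with probability at least $1/2$ on every $F_\pi$.*

*Proof.* Draw $\pi$ uniformly. By fixing its random seed, we may assume that the algorithm is deterministic, makes exactly $m$ queries, and succeeds on at least half of the paths.

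Let $i_t$ be the largest $i$ such that one of the first $t$ queries probes $\pi^{i-1}$, with $i_t=0$ if there is none. The prefix $\pi^{i_t}$ determines the terms of $F_\pi$ with $i\le i_t$. By Lemma 6, at the $t$-th query the other terms can be replaced by functions that do not depend on $\pi$. By induction on $t$, the record $(\pi^{i_1},\dots,\pi^{i_m})$ determines all queries, all answers and the output.

There are $\binom{H+m}m\le(9/8)^H9^m$ nondecreasing sequences $(i_t)$. Fix one, and fix the first $t-1$ entries of the record. If $i_t$ does not increase, the next entry is determined. Otherwise it is a child of a node probed by the $t$-th query, which leaves at most $2304K^2$ choices. So there are at most $(9/8)^H(144K)^{2m}$ possible outputs.

By Lemma 5 and $K2^K\le2^{H/2-1}$,

$$2^{H-1}\le2^{H/2-1}(9/8)^H(144K)^{2m}.$$

Since $\ln(8\sqrt2/9)>2/9$, the bound follows. ∎

**The sampling distribution.** It remains to construct one $Q$, independent of $\pi$, for which every $F_\pi$ satisfies Assumption 1. Knowledge of $Q$ then says nothing about $\pi$, and Lemma 7 proves the theorem.

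If $K_*\le\sqrt{\nu/\lambda}$, let $P=Q$ be the point mass at $f_0$. Condition (1) holds because $24\lambda K^2\le\nu$.

Otherwise $K_*^{2p+1}\le\rho\kappa^p/\ell$. Set

$$\theta=\min\{1,\rho\}^{1/p},\qquad k=\min\{H,\max\{1,\lfloor\rho\rfloor\}\},$$

so that $\min\{\rho/2,H\}\le k\theta^p\le\rho$. Split the levels $1,\dots,H$ into $k$ nonempty blocks of size at most $2H/k$. A sample is

$$f=f_0+A\sum_{i=1}^H\frac{\xi_i}{q_i}\psi_{i,\sigma_i}.$$

The random coefficients $\xi_i\in\{-1,0,1\}$ and the constants $q_i\in(0,1]$ are specified below, and do not depend on $\pi$. Under $Q$, the routings are uniform and independent of $\xi$, and different blocks are independent. We define $P$ by a density on $(\xi,\sigma)$ with one factor for each block $I$. Passing from $(\xi,\sigma)$ to $f$ cannot increase the maximal density ratio or the relative entropy.

*Case $p=1$.* With probability $2\theta/(1+\theta)$, choose one uniform level $i\in I$ and set $\xi_i=1$. All other coefficients in the block are zero, so $f$ is convex. The density factor is $(1+\theta)Z_i/2$ if level $i$ is chosen, and $1+\theta$ if no level is chosen. It has mean $1$, and

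$$\mathrm E_P[\xi_i\psi_{i,\sigma_i}]=q_i\,\mathrm E[Z_i\psi_{i,\sigma_i}]\tag{7}$$

with $q_i=\theta/|I|$. The full density is at most $(1+\theta)^k\le e^\rho$. This also gives $\mathrm{KL}(P\|Q)\le\rho$.

*Case $p=2$.* Let the $\xi_i$ be independent uniform signs. The density factor is $1+\theta\operatorname{sgn}Y$, where $Y=\sum_{i\in I}\xi_iZ_i$ and $\operatorname{sgn}0=0$. It has mean $1$ and second moment at most $1+\theta^2$. By Jensen's inequality, $\mathrm{KL}(P\|Q)\le k\ln(1+\theta^2)\le\rho$. The full density is at most $(1+\theta)^k\le\max\{e^\rho,1+\sqrt\rho\}$.

The conditional mean $\mathrm E[\xi_i\operatorname{sgn}Y\mid\sigma_i]$ depends only on $Z_i$ and vanishes when $Z_i=0$. By symmetry it equals $\gamma Z_i$, with the same $\gamma$ for all $i\in I$. Thus (7) holds with $q_i=\theta\gamma$. Moreover,

$$\mathrm E|Y|=\sum_{i\in I}\mathrm E[Z_i\xi_i\operatorname{sgn}Y]=2\gamma|I|.$$

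Since $\mathrm EY^2=2|I|$ and $\mathrm EY^4\le12|I|^2$, Hölder's inequality gives $\mathrm E|Y|\ge(\mathrm EY^2)^{3/2}/(\mathrm EY^4)^{1/2}\ge\sqrt{2|I|/3}$. Hence $q_i\ge\theta/\sqrt{6|I|}$.

In both cases (7) gives $\mathrm E_P[f]=F_\pi$, so (1) holds. Finally, we check that the samples are $L$-smooth. With $q=\min_iq_i$,

$$q^p\ge\frac{k\theta^p}{12H}\ge\min\Big\{\frac\rho{6K\ell},\frac1{12}\Big\},$$

and therefore

$$(q\kappa)^p\ge\min\Big\{\frac{K_*^{2p+1}}{6K},\frac{K_*^{2p}}{12}\Big\}\ge\frac{(400K^2)^p}{12}\ge(25K^2)^p.$$

By (6), every sample has smoothness constant at most $\lambda+24\lambda K^2/q\le25\lambda K^2/q\le L$. This completes the proof of Theorem 2. ∎

## 5 Conclusion and Future Work

We have determined, up to logarithmic factors, the dimension-free number of full gradients needed for smooth and strongly convex optimization with i.i.d. samples under a bounded distribution shift. As the relative entropy grows, the complexity moves from the condition number independent bound of [25] to the classical $\sqrt\kappa$ bound. At every constant contamination rate, its exponent in $\kappa$ is $1/3$ for convex samples and $2/5$ for general ones.

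Three questions remain open. We do not claim that the number of samples used by RMGD is optimal, and for unbiased samples it is larger than that of EMGD. Our hard instances have exponential dimension, so the complexity in moderate dimension may be smaller. Finally, our analysis fixes $Q$ in advance and does not cover an adversary who changes the contamination during the run.
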